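# Double robustness without an outcome model for treatment-specific survival curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of a treatment-specific survival curve are often built from a library of working models for the event time and for the treatment and censoring mechanism. The estimator of Westling, Luedtke, Gilbert and Carone reduces this library to one model of each kind. It is consistent if, at each covariate value, one of the two is correct. In this article, we determine which other libraries can be protected in this pointwise sense. We find a second form of double robustness: an explicit transformation of the data is unbiased if, at each covariate value, either of two censoring models is correct, with no model for the event time. We prove that in continuous time there is essentially no third form. For an arbitrary finite library of censoring models, we identify the irreducible error within a factor of two. Finally, we derive minimax rates when the error of a censoring learner has a known time profile. These rates can be polynomially faster than the usual product of nuisance errors, and they differ between survival probabilities and restricted means.

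## 1 Introduction

### 1.1 Motivation and literature review

An analyst who adjusts a survival curve for covariates usually has several plausible working models. Different models may be accurate for different patients. With many covariates, it may be impossible to learn which model suits whom.

The one-step estimator of Westling et al. (2021) offers protection against this. Under their condition (B3), the event model may be correct for some covariate values, and the treatment and censoring model for the others. The two sets need not be known or have any regularity. Their ensemble learner, however, first collapses each list of candidates to a single curve, with weights shared by all patients. This raises the question we study: *for which libraries is it enough that, at each covariate value, some candidate is correct?*

Existing notions of multiple robustness do not answer it. The estimator of Han and Wang (2013) accepts many candidates, but one of them must be correct at every covariate value. Li et al. (2020) showed that such estimators are doubly robust estimators based on combined models. Sequentially robust estimators allow a different choice at each time, but each choice is between an outcome model and a coarsening model (Luedtke et al., 2017; Molina et al., 2017).

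Our construction is a censoring unbiased transformation. Those of Koul et al. (1981), Leurgans (1987) and Zheng (1987) are designed for one given censoring law. The general class contains a free function of time and covariates (Robins and Rotnitzky, 1992; Baer et al., 2025). Doubly robust transformations spend this freedom on an event model (Rubin and van der Laan, 2007; Sandqvist, 2024). We spend it on a second censoring model.

The resulting equation is related to functional differencing (Bonhomme, 2012) and to the equations used with proxies of unmeasured confounders (Kuroki and Pearl, 2014; Ying, 2022; Cui et al., 2024). Here no additional variable is measured. The patient's own censoring process acts as the proxy.

Our results also bear on rates. For black-box nuisance estimators, first-order debiasing is optimal for several functionals (Balakrishnan et al., 2023), including the average treatment effect (Jin and Syrgkanis, 2024). Higher-order orthogonality is known in partially linear models with non-Gaussian treatment noise (Mackey et al., 2018; Jin et al., 2025) and in parametric conditional likelihoods (Bonhomme et al., 2024). We improve on the product rate without imposing any form on the event distribution.

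### 1.2 Contribution and organization of the article

We are not aware of earlier work on the question above. After describing the setting in Section 2, we:

1. construct a transformation that is unbiased under either of two censoring models, in discrete or continuous time (Section 3);
2. give a necessary and sufficient condition for a finite library of continuous-time candidates to be protectable by any estimator (Section 4.1);
3. show that the construction is optimal within a factor of two for larger libraries of censoring models (Section 4.2);
4. obtain matching upper and lower bounds that improve on the product rate (Section 5).

All proofs are in the Supplementary Material.

## 2 Statistical setting and parameters of interest

### 2.1 Observed data and target parameters

We observe $n$ independent copies of $O=(W,A,Y,\Delta)$. Here $W\in\mathbb R^d$ is a covariate vector, $A$ is a binary treatment, $Y=T\wedge C$ and $\Delta=1(T\le C)$, for an event time $T>0$ and a censoring time $C$. Fix a treatment level $a$ and a horizon $\tau<\infty$. We assume that $T$ and $C$ are independent given $A=a$ and $W$, and write
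$$S(u\mid w)=P(T>u\mid A=a,W=w),\qquad \Gamma(u\mid w)=P(A=a,\,C>u\mid W=w).$$
We call $\Gamma$ the *coarsening curve*. It is the propensity score times the censoring survival function. We often omit $w$ from the notation. For $u\in(0,\tau]$,
$$P(A=a,Y>u\mid W)=S(u)\Gamma(u),\qquad P(A=a,Y\in du,\Delta=0\mid W)=-S(u)\,\Gamma(du).\tag{1}$$

The targets are $\theta_P(t)=E\,S(t\mid W)$ and $\mu_P=\int_0^\tau\theta_P(t)\,dt$. Without unmeasured confounding, these are the treatment-specific survival curve and restricted mean survival time.

The law $Q$ of $W$ is fixed and has no atoms. We write $\mathbb P_n$ for the empirical mean and $|I|$ for the Lebesgue measure of $I$. Constants in $\lesssim$ and $\asymp$ depend only on $\tau$, on a fixed time $t$, and on the bounds $M$ and $\eta$ below.

### 2.2 Libraries and pointwise robustness

Fix $\eta\in(0,1)$. A *library* $\mathcal L$ consists of $p\ge0$ event candidates $S_1,\dots,S_p$ and $q\ge0$ coarsening candidates $\Gamma_1,\dots,\Gamma_q$, with $p+q\ge1$ and $\Gamma_j\ge\eta$. Candidates are fixed measurable functions of $(u,w)$. They may have been fitted on an independent sample.

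Let $\mathcal P(\mathcal L)$ be the set of laws such that, for $Q$-almost every $w$, we have $\Gamma(\tau\mid w)\ge\eta$ and, on $[0,\tau]$,
$$S(\cdot\mid w)\in\{S_i(\cdot\mid w):i\le p\}\quad\text{or}\quad\Gamma(\cdot\mid w)\in\{\Gamma_j(\cdot\mid w):j\le q\}.$$
We call $\mathcal L$ *protectable* if
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P(\mathcal L)}E_P\int_0^\tau|\hat\theta(t)-\theta_P(t)|\,dt\longrightarrow0,$$
where the infimum is over all estimators.

As in Robins and Ritov (1997), uniformity separates robustness from smoothing over $W$. It also has a substantive meaning. By Lemma 1, any uniform risk bound remains valid when the correct candidate is selected by an *unmeasured* class label, which may be associated with $T$ in any way.

For continuous-time results we use the following condition.

**(C1)** $S_i(u)=\exp(-\int_0^u\lambda_i)$ and $\Gamma_j(u)=\pi_j\exp(-\int_0^uh_j)$, where the hazards $\lambda_i$ and $h_j$ take values in $[0,M]$ and are $M$-Lipschitz in $u$.

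This condition concerns the candidates only, and it involves no smoothness in $w$.

## 3 Estimation

### 3.1 One event model and one coarsening model

Let $S_*$ and $\Gamma_*$ be absolutely continuous working curves, and let $\lambda_*$ be the hazard of $S_*$. The one-step estimator is $\mathbb P_n\phi_t$, where
$$\phi_t=S_*(t)\left[1-1(A=a)\left\{\frac{\Delta1(Y\le t)}{S_*(Y)\Gamma_*(Y)}-\int_0^{t\wedge Y}\frac{\lambda_*(u)\,du}{S_*(u)\Gamma_*(u)}\right\}\right].$$
Lemma 1 of Westling et al. (2021), rewritten by the Duhamel equation, gives its bias as
$$E\phi_t-\theta_P(t)=E\left[S_*(t)\int_{(0,t]}\left\{\frac{\Gamma(u-)}{\Gamma_*(u)}-1\right\}\frac{S}{S_*}(du)\right].\tag{2}$$
The expression in square brackets vanishes at every $w$ where either curve is correct. Hence, under (C1), a library with $p=q=1$ is protectable.

### 3.2 Two coarsening models

Let $\nu$ be a finite measure on $(0,\tau]$ such that $-\Gamma_j(du)=\Gamma_j(u)h_j(u)\,\nu(du)$ for $j=1,2$. If $\nu$ is Lebesgue measure, $h_j$ is the censoring hazard. If $\nu$ counts scheduled visits, $h_j$ is the odds of dropping out at a visit.

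Inverse weighting would require knowing whether to use $1/\Gamma_1$ or $1/\Gamma_2$. By (1), however, the censored observations supply the true value of $h$ as a multiplicative factor. It is therefore enough to write the unknown weight as an affine function of $h$. When $h_1\ne h_2$, set
$$\beta=\frac{1/\Gamma_1-1/\Gamma_2}{h_1-h_2},\qquad\alpha=\frac1{\Gamma_1}-\beta h_1,\qquad\text{so that}\qquad\alpha+\beta h_j=\frac1{\Gamma_j}.\tag{3}$$
For a Borel set $I\subseteq(0,\tau]$, define
$$\psi_I=1(A=a)\left\{\int_I1(Y>u)\,\alpha(u\mid W)\,\nu(du)+(1-\Delta)1(Y\in I)\,\beta(Y\mid W)\right\}.\tag{4}$$
Finally, let
$$D(w)=\min_{c\in\mathbb R}\ \sup_{u\le\tau}\big|\Gamma(u\mid w)-c\,\Gamma_1(u\mid w)-(1-c)\,\Gamma_2(u\mid w)\big|.$$
This is the error of the best affine combination of the two candidates, chosen separately at each $w$.

**Theorem 1 (Two censoring models).**

*(a) Suppose $\alpha$ and $\beta$ are bounded. At every $w$ with $D(w)=0$, and for every event distribution,*
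$$E(\psi_I\mid W=w)=\int_IS(u\mid w)\,\nu(du).$$

*(b) Suppose $\nu$ is Lebesgue measure, (C1) holds and $|h_1-h_2|\ge1/M$. Then, for every $P$,*
$$E\big|\mathbb P_n\psi_{(0,\tau]}-\mu_P\big|\lesssim n^{-1/2}+E\,D(W).$$

*(c) In the setting of (b), divide $(0,\tau]$ into $\lceil n^{1/3}\rceil$ equal intervals, and put $\hat\theta=\mathbb P_n\psi_I/|I|$ on each such interval $I$. If $D(W)=0$ almost surely, then $E\int_0^\tau|\hat\theta-\theta_P|\lesssim n^{-1/3}$.*

Part (b) is an oracle inequality against ensemble weights that vary arbitrarily with $w$. Those weights are never estimated, and the dimension of $W$ does not enter the bound. The two candidates may also have different propensity scores. In discrete time, taking $I=\{t\}$ in (a) gives an unbiased, root-$n$ consistent estimator of the survival probability at each visit.

As an example, suppose everyone is treated, and each patient is either never censored or censored at a constant rate $z$. For $Y\le\tau$, the transformation is
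$$\psi_{(0,\tau]}=Y+(1-\Delta)\,\frac{e^{zY}-1}{z}.$$
This special case, which leaves uncensored times unchanged, belongs to the class that Zheng (1987) proposed for a single censoring law.

## 4 Large-sample limits of multiple robustness

### 4.1 Consistency

We say that the coarsening candidates are *aligned* at $(u,w)$ if the $q$ points $\big(h_j(u\mid w),\,1/\Gamma_j(u\mid w)\big)$ lie on a non-vertical line.

**Theorem 2 (Classification).** *Suppose (C1) holds.*

*(a) If $p\ge1$, then $\mathcal L$ is protectable if and only if, for $Q$-almost every $w$, all event candidates coincide on $[0,\tau]$ and all coarsening candidates coincide on $[0,\tau]$.*

*(b) If $p=0$, then $\mathcal L$ is protectable if and only if, for $Q$-almost every $w$, the candidates are aligned at a dense set of times in $[0,\tau]$.*

*(c) If the candidates are real-analytic in time, the condition in (b) holds at $w$ if and only if the functions $\Gamma_j(\cdot\mid w)$ lie on one affine line that does not contain the zero function.*

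Part (a) shows that the protection offered by the one-step estimator is maximal: no estimator can add a distinct candidate of either kind. Parts (b) and (c) show that giving up the event model buys exactly one more censoring model, together with the affine combinations already covered by Theorem 1. The negative statements remain true if the correct candidate may also change with time, as in (B3), since that enlarges the model.

Two candidates that differ only in their propensity scores lie on a line through zero, so they cannot be protected. In particular, the second form of double robustness disappears when neither candidate has any censoring.

The number two comes from observing a single censoring process. Suppose instead that $r$ reasons for censoring are recorded, and each candidate specifies all $r$ cause-specific hazards. Then $h_j\in\mathbb R^r$, and (b) holds with alignment meaning $1/\Gamma_j=\alpha+\beta^\top h_j$. Any $r+1$ candidates with affinely independent hazard vectors are then protectable.

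### 4.2 Irreducible error

When the points are not aligned, we can fit a line to them. For fixed $t\in(0,\tau)$, define
$$e(w)=\min_{\alpha,\beta\in\mathbb R}\ \max_{j\le q}\big|1-\Gamma_j(t\mid w)\{\alpha+\beta h_j(t\mid w)\}\big|.$$
Let $\mathcal R_{n,L}$ be the minimax mean absolute error for $\theta_P(t)$ over those $P\in\mathcal P(\mathcal L)$ whose curves $S(\cdot\mid w)$ are $L$-Lipschitz. This risk is non-increasing in $n$ and non-decreasing in $L$.

**Theorem 3 (Arbitrary libraries).** *Suppose $p=0$, (C1) holds, and for almost every $w$ the hazards $h_j(t\mid w)$ are not all equal. Then*
$$\tfrac12E\,e(W)\ \le\ \lim_{L\to\infty}\lim_{n\to\infty}\mathcal R_{n,L}\ \le\ E\,e(W).$$
*The upper bound is attained by estimators of the form (4).*

Up to a factor of two, then, only the values and slopes of the candidates at time $t$ matter.

To illustrate, take any number of constant censoring hazards with a common propensity score. Suppose the probabilities of remaining uncensored at $t$ range from $0.6$ to $0.9$. The best fixed inverse weight, which corresponds to $\beta=0$, has worst-case relative bias $0.2$. In contrast, the chord of $e^x$ on $[0,\log1.5]$ exceeds $e^x$ by a factor of at most $1.0208$. Rescaling this chord gives $e(w)\le0.0103$.

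## 5 Minimax rates with data-adaptive nuisance estimators

Letting the two candidates merge turns the chord in (3) into a tangent. This is useful when a censoring learner has the right shape in time but a slowly estimated dependence on covariates.

Let $\pi_*$, $\lambda_*$ and $h_*$ estimate the propensity score, event hazard and censoring hazard. We regard them as trained on independent data and condition on them. Let $S_*$ and $\Gamma_*$ be the corresponding curves, and let $k(u\mid w)$ be a known measurable function. We consider the following conditions.

**(D1)** $\pi_*$ takes values in $[1/M,1-1/M]$, and $\lambda_*$, $h_*$ and $k$ take values in $[1/M,M]$.

**(D2)** $S(u)=\exp(-\int_0^u\lambda)$ and $\Gamma(u)=\pi\exp(-\int_0^uh)$, where $\pi$ is the propensity score, $|\pi/\pi_*-1|\le\varepsilon_\pi$ and $|\lambda-\lambda_*|\le\varepsilon_S$.

**(D3)** $h(u\mid w)=h_*(u\mid w)+z(w)k(u\mid w)$ for an unknown measurable $z$ with $|z|\le\varepsilon_G$.

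The choice $k=h_*$ gives proportional censoring hazards with a known baseline shape and a black-box risk score. The choice $k=1$ covers exponential censoring with a covariate-dependent rate, which is the form used in the simulations of Westling et al. (2021).

Write $K(u)=\int_0^uk$. In (4), take $\nu$ to be Lebesgue measure, $\beta=K/(k\Gamma_*)$ and $\alpha=1/\Gamma_*-\beta h_*$. Define
$$\chi_I=\frac1{|I|}\left[\psi_I-\left\{\frac{1(A=a)}{\pi_*}-1\right\}\int_IS_*(u)\,du\right].$$
Our estimators are
$$\hat\mu=\tau\,\mathbb P_n\chi_{(0,\tau]},\qquad\hat\theta(t)=\mathbb P_n\left[\phi_t+\chi_{(t-\delta,t]}-\frac1\delta\int_{t-\delta}^t\phi_u\,du\right].\tag{5}$$
The second uses the new transformation to estimate the bias of the one-step curve near $t$, and then removes it.

**Theorem 4 (Minimax rates).** *Assume (D1), and fix $t\in(0,\tau]$. Let $0\le\varepsilon_\pi,\varepsilon_G\le1/(2M^2)$ and $n^{-1/2}\le\varepsilon_S\le1$. Over the laws satisfying (D2) and (D3),*
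$$\inf_{\hat\mu}\sup_PE_P|\hat\mu-\mu_P|\asymp n^{-1/2}+\varepsilon_\pi\varepsilon_S+\varepsilon_G\min(\varepsilon_G,\varepsilon_S),$$
$$\inf_{\hat\theta}\sup_PE_P|\hat\theta-\theta_P(t)|\asymp n^{-1/2}+\varepsilon_\pi\varepsilon_S+\varepsilon_G\min(\varepsilon_G,\varepsilon_S)+\left(\frac{\varepsilon_G\varepsilon_S}{n}\right)^{1/3}.$$
*In the two-candidate submodel $z(w)\in\{-\varepsilon_G,\varepsilon_G\}$, both statements hold with the term $\varepsilon_G\min(\varepsilon_G,\varepsilon_S)$ deleted.*

By (2), the one-step estimator has worst-case error of order $n^{-1/2}+(\varepsilon_\pi+\varepsilon_G)\varepsilon_S$. Consider a randomized trial with $\varepsilon_\pi=0$, $\varepsilon_G=n^{-1/4}$ and an inconsistent event learner. The one-step error is then of order $n^{-1/4}$. The optimal errors are $n^{-5/12}$ for a survival probability and $n^{-1/2}$ for the restricted mean.

The product condition $(\varepsilon_\pi+\varepsilon_G)\varepsilon_S\lesssim n^{-1/2}$ is thus necessary for root-$n$ estimation of a survival probability, but not of the restricted mean. If $\varepsilon_\pi=0$ and $\varepsilon_G=o(n^{-1/4})$, then $\hat\mu$ averages bounded independent terms with bias $o(n^{-1/2})$, whatever the event distribution. Wald intervals are then valid provided the variance of these terms stays away from zero.

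Knowledge of the time profile is essential. If (D3) is replaced by $|h-h_*|\le\varepsilon_G$, the proof also shows that the product $\varepsilon_G\varepsilon_S$ cannot be improved.

## 6 Concluding remarks

Right-censored data support two forms of pointwise double robustness. One pairs an event model with a coarsening model, and the other pairs two coarsening models. In continuous time, no estimator can offer both at once.

The second form has costs. Its variance generally exceeds the efficiency bound that is attainable with accurate nuisance estimators, and it can be large where the candidate hazards are close but the candidate curves are not. Errors transverse to the line joining the candidates enter at first order. We have not addressed data-driven choice of $\delta$, learning the profile $k$, or finite-sample performance. Section 4.1 suggests one implication for study design: each additional recorded reason for dropout allows one more censoring model to be protected.

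## References

Baer, B. R., Ertefaie, A. and Strawderman, R. L. (2025). On causal inference for the survivor function. arXiv:2507.16691.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *J. Amer. Statist. Assoc.* 119.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. *Biometrika* 100.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. Preprint.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

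Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *Ann. Statist.* 9.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Leurgans, S. (1987). Linear models, random censoring and synthetic data. *Biometrika* 74.

Li, W., Gu, Y. and Liu, L. (2020). Demystifying a class of multiply robust estimators. *Biometrika* 107.

Luedtke, A., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. Preprint.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Molina, J., Rotnitzky, A., Sued, M. and Robins, J. M. (2017). Multiple robustness in factorized likelihood models. *Biometrika* 104.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

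Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*. Birkhäuser.

Rubin, D. and van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *Int. J. Biostat.* 3.

Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

Westling, T., Luedtke, A., Gilbert, P. and Carone, M. (2021). Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602; *J. Amer. Statist. Assoc.* 119 (2024).

Ying, A. (2022). Proximal survival analysis to handle dependent right censoring. arXiv:2208.07014.

Zheng, Z. (1987). A class of estimators of the parameters in linear regression with censored data. *Acta Math. Appl. Sinica* 3.

## Supplementary Material

### Proof of Theorems

**Proof of Theorem 1.** By (1),
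$$E(\psi_I\mid W)=\int_IS(u)\{\alpha(u)\Gamma(u)\,\nu(du)-\beta(u)\,\Gamma(du)\}.\tag{6}$$
The measure in braces is linear in $\Gamma$. For $\Gamma=\Gamma_j$ it equals $\Gamma_j(\alpha+\beta h_j)\,d\nu=d\nu$. It therefore equals $d\nu$ for every affine combination of $\Gamma_1$ and $\Gamma_2$, which proves (a).

In (b), $\alpha$ and $\beta$ are bounded and Lipschitz in $u$, uniformly in $w$. Fix $w$ and $c$, and put $g=\Gamma-c\Gamma_1-(1-c)\Gamma_2$. By (6) and integration by parts, the conditional bias is
$$\int_0^\tau S\alpha g\,du-\big[S\beta g\big]_0^\tau+\int_{(0,\tau]}g(u-)\,(S\beta)(du).$$
Since $S$ is monotone, the total variation of $S\beta$ is $\lesssim1$. The conditional bias is thus $\lesssim\sup_u|g(u)|$ in absolute value. Minimizing over $c$ and using the boundedness of $\psi_{(0,\tau]}$ gives (b).

For (c), let $m$ be the number of intervals. By (a), $E\hat\theta$ is the piecewise average of the monotone function $\theta_P$. Its integrated absolute bias is therefore at most $\tau/m$. Also $E\psi_I^2\lesssim|I|^2+P(Y\in I)$. By Cauchy–Schwarz, the integrated stochastic error has expectation at most
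$$n^{-1/2}\sum_I(E\psi_I^2)^{1/2}\lesssim(m/n)^{1/2}.$$
Taking $m=\lceil n^{1/3}\rceil$ gives the claim. ∎

Before proving the lower bounds, we record a reduction of the type used by Robins and Ritov (1997).

Every model $\mathcal P$ in this article is defined by restricting the conditional law given $W=w$ separately at each $w$. A *mixture* consists of laws $P_1,\dots,P_J\in\mathcal P$ and measurable weights $\omega_j(w)\ge0$ that sum to one. Its observed law and survival curve are given by
$$\bar P(\cdot\mid w)=\sum_j\omega_j(w)P_j(\cdot\mid w),\qquad\bar\theta(t)=E\sum_j\omega_j(W)S_{P_j}(t\mid W).$$
Let $\|g\|$ denote any one of $\int_0^\tau|g|$, $|g(t)|$ and $|\int_0^\tau g|$.

**Lemma 1.** *For every estimator and every mixture,*
$$\sup_{P\in\mathcal P}E_P\|\hat\theta-\theta_P\|\ge E_{\bar P}\|\hat\theta-\bar\theta\|.$$
*Consequently, for any two mixtures, the minimax risk is at least*
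$$\tfrac12\|\bar\theta_0-\bar\theta_1\|\,\{1-\mathrm{TV}(\bar P_0^n,\bar P_1^n)\}.$$

**Proof of Lemma 1.** Partition the covariate space into $N$ cells of $Q$-mass $1/N$. Attach independent uniform variables $\xi_1,\dots,\xi_N$ to the cells. For $w$ in cell $l$, use $P_j(\cdot\mid w)$ when $\sum_{i<j}\omega_i(w)\le\xi_l<\sum_{i\le j}\omega_i(w)$. This defines a random law $P_\xi\in\mathcal P$.

For each $u$, $\theta_{P_\xi}(u)$ has mean $\bar\theta(u)$ and is a sum of $N$ independent terms in $[0,1/N]$. Hence $E_\xi\|\theta_{P_\xi}-\bar\theta\|\lesssim N^{-1/2}$.

Let $\Omega_N$ be the event that $W_1,\dots,W_n$ fall in distinct cells. It has probability at least $1-n^2/N$, and the measures $E_\xi P_\xi^n$ and $\bar P^n$ agree on it. The worst-case risk is therefore at least
$$E_{\bar P}\big[\|\hat\theta-\bar\theta\|1_{\Omega_N}\big]-O(N^{-1/2}).$$
Let $N\to\infty$. The second claim follows by integrating the triangle inequality against $\min(d\bar P_0^n,d\bar P_1^n)$. ∎

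In all constructions below, there is no censoring at time zero. Each of $T$ and $C$ is set to infinity if it exceeds $\tau$ or if $A\ne a$. An absolutely continuous pair $(S,\Gamma)$ then determines the conditional law of $O$ through
$$R=S\Gamma,\qquad f=-S\Gamma'.$$
Indeed, arm $a$ has probability $R(0)$, censoring density $f$, event density $-R'-f$, and mass $R(\tau)$ at infinity. *Two mixtures with the same weighted averages of $R$ and $f$ therefore have the same observed law.* We write $S^\circ(u)=e^{-u}$, and $c$ denotes a sufficiently small positive constant.

**Proof of Theorem 2.**

*Part (a), sufficiency.* If $q=0$, use $\mathbb P_nS_1(t\mid W)$. Otherwise use $\mathbb P_n\phi_t$ with $(S_*,\Gamma_*)=(S_1,\Gamma_1)$. The summands are uniformly bounded, and they are unbiased by (2).

*Part (a), necessity for event candidates.* Suppose two event candidates differ on a set of positive measure. After relabeling, there are a rational $t$ and a set $\mathcal E$ with $Q(\mathcal E)>0$ on which $S_1(t)>S_2(t)$. Put $g=(1+\eta)/2$. On $\mathcal E$, mix the pairs
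$$\left(S_1,\frac g{1+x}\right)\quad\text{and}\quad\left(S_2,\frac g{1-x}\right)$$
with weights $(1+x)/2$ and $(1-x)/2$. Off $\mathcal E$, use $(S_1,g)$.

For $x\in\{0,c\}$ all pairs are admissible, and the observed law does not depend on $x$. The two survival curves differ by $(c/2)E[1_{\mathcal E}(S_1-S_2)]$, which is continuous and nonzero at $t$. By Lemma 1, the library is not protectable.

*Part (a), necessity for coarsening candidates.* Suppose that, on a set of positive measure, $\rho=\Gamma_2/\Gamma_1$ is not identically one. Define
$$x(u)=\int_0^u(1-\rho),\qquad\gamma=-\Gamma_1\int_0^ux\rho',\qquad s_1=-S_1\int_0^u\rho x',\qquad s_2=S_1x.$$
We have $x\rho=\int_0^ux\rho'+\int_0^u\rho x'$ and $\Gamma_2'=\rho\Gamma_1'+\rho'\Gamma_1$. It follows that
$$S_1\gamma+s_1\Gamma_1+s_2\Gamma_2=0,\qquad S_1\gamma'+s_1\Gamma_1'+s_2\Gamma_2'=0.\tag{7}$$

Let $\Gamma^\circ$ be a strictly decreasing linear function on $[0,\tau]$ with values in $(\eta,1)$. Mix, with equal weights,
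$$(S_1,\ \Gamma^\circ+c\gamma),\qquad(S^\circ+cs_1,\ \Gamma_1),\qquad(S^\circ+cs_2,\ \Gamma_2).$$
The perturbations vanish at zero and have uniformly bounded derivatives, so these pairs are admissible for small $c$. By (7), the observed law is the same as for $c=0$. The survival curve changes by
$$\frac c3E(s_1+s_2)(u)=\frac c3E\left[S_1(u)\int_0^u(1-\rho)^2\right],$$
which is positive near $\tau$. Lemma 1 applies again.

*Part (b), preliminaries.* Let $V(u\mid w)$ be the $2\times q$ matrix with columns $(\Gamma_j,\Gamma_jh_j)^\top$, and let $V^+$ be its Moore–Penrose inverse. Let $\Pi$ be the orthogonal projection onto $\ker V$, and put $v=\Pi\mathbf 1$. All of these are measurable, and $\mathbf 1^\top v=|v|^2$.

Alignment is equivalent to $v=0$. In that case $(\alpha,\beta)=\mathbf 1^\top V^+$ satisfies $\Gamma_j(\alpha+\beta h_j)=1$ for all $j$.

By (C1), $V$ is Lipschitz in $u$. Every interval contains a compact subinterval on which $V$ has constant rank, found near a point of maximal rank. On such a subinterval $\Pi$ is Lipschitz, with a constant controlled by the smallest nonzero singular value of $V$.

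*Part (b), necessity.* Suppose the condition fails. By countability, there are an interval $I\subset(0,\tau)$ with rational endpoints, a constant $B$, and a set $\mathcal E$ with $Q(\mathcal E)>0$ having the following property. On $I\times\mathcal E$, the rank of $V$ is constant, its nonzero singular values are at least $1/B$, and $|v|\ge1/B$.

Let $\zeta$ be a tent function supported on $I$. Mix the pairs $(S^\circ+c1_{\mathcal E}\zeta v_j,\ \Gamma_j)$, $j\le q$, with equal weights. They are admissible for small $c$. Since $Vv=0$, the observed law does not depend on $c$. The curve changes by $(c/q)\,\zeta\,E[1_{\mathcal E}|v|^2]$, which has positive integral. Lemma 1 applies.

*Part (b), sufficiency.* On an interval of constant rank, $v$ is continuous and vanishes on a dense set, so it vanishes throughout. Thus, for almost every $w$, the aligned times have positive measure in every interval.

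Divide $(0,\tau]$ into $m$ equal intervals $I_l$, and fix $B$. Put
$$J_l(w)=\{u\in I_l:v=0,\ |\alpha|+|\beta|\le B\}.$$
On $I_l$, estimate $\theta_P$ by the sample mean of $\psi_{J_l(W)}/|J_l(W)|$, replacing the summand by zero if $|J_l(W)|<1/B$. The summands are bounded by $B+B^2$. When $|J_l(w)|\ge1/B$, (6) shows that their conditional mean is the average of $S(\cdot\mid w)$ over $J_l(w)$. By monotonicity of $S$, the worst-case risk is at most
$$\frac\tau m+\tau\max_lQ\{|J_l(W)|<1/B\}+\frac{\tau(B+B^2)}{\sqrt n}.$$
Let $n$, then $B$, then $m$ tend to infinity.

With $r$ recorded reasons, the same proof applies. The matrix $V$ has $r+1$ rows, $f$ has $r$ components, and (4) uses the coordinate of $\beta$ that corresponds to the observed reason.

*Part (c).* If all candidates coincide at $w$, both conditions hold. Otherwise assume $\Gamma_1\not\equiv\Gamma_2$. If these two curves are proportional, their line contains zero. Their hazards then agree while their values differ, so alignment fails at all times.

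If they are not proportional, their line avoids zero, and $h_1-h_2$ has isolated zeros. Away from those zeros, (3) defines $\alpha$ and $\beta$, and alignment means that every $\Gamma_j$ satisfies $\alpha\Gamma_j-\beta\Gamma_j'=1$. All affine combinations of $\Gamma_1$ and $\Gamma_2$ satisfy this equation.

Conversely, suppose the equation holds at a dense set of times. Choose an interval on which $h_1\ne h_2$ and $\Gamma_1\ne\Gamma_2$. There $\beta\ne0$, and the equation holds throughout by continuity. The solutions of this first-order linear equation form an affine line. Hence each $\Gamma_j$ is an affine combination of $\Gamma_1$ and $\Gamma_2$ on the interval, and by analyticity on all of $[0,\tau]$. ∎

**Proof of Theorem 3.** For the upper bound, choose measurable minimizers $(\alpha(w),\beta(w))$ in the definition of $e(w)$. Replace them by zero where $|\alpha|+|\beta|>B$. Use them as time-constant coefficients in (4), with $I=(t,t+\delta]$. Where $\Gamma=\Gamma_j$, equation (6) gives
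$$\delta^{-1}E(\psi_I\mid W)=S(t)\Gamma_j(t)\{\alpha+\beta h_j(t)\}+O_{B,L}(\delta).$$
The risk of $\mathbb P_n\psi_I/\delta$ is therefore at most $E\,e(W)$, plus the probability of truncation, plus $O_{B,L}\{\delta+(n\delta)^{-1/2}\}$. Let $n\to\infty$, then $\delta\to0$, then $B\to\infty$.

For the lower bound, the duality between $\ell^\infty$ and $\ell^1$ gives
$$e(w)=\max\{\mathbf 1^\top y:\ V(t\mid w)y=0,\ \|y\|_1\le1\}.$$
Choose a measurable maximizer $y(w)$. Let $\mathcal E_B$ be the set on which both singular values of $V(t\mid w)$ are at least $1/B$. By hypothesis, $Q(\mathcal E_B)\to1$ as $B\to\infty$.

For small $\delta$ and $w\in\mathcal E_B$, the projection $\Pi$ is $O_B(1)$-Lipschitz on $[t-\delta,t+\delta]$. Here and below, $O_B$ may also depend on $q$. Set
$$s(u)=1_{\mathcal E_B}\,(1-|u-t|/\delta)_+\,\Pi(u)y.$$
Then $Vs=0$, $\mathbf 1^\top s(t)=1_{\mathcal E_B}e$, and $\sum_j\int|s_j'|\le2+O_B(\delta)$.

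Write $s_j=s_j^+-s_j^-$, where $s_j^\pm(u)=\int_0^u(s_j')_\pm$. Since $s_j(\tau)=0$, we have $s_j^+(\tau)=s_j^-(\tau)$. Put $m_j=s_j^+(\tau)+\delta$ and $m=\sum_jm_j$, so that $m\le1+O_B(\delta)$.

Form two mixtures with weights $m_j/m$. The first uses the pairs $(1-s_j^+/m_j,\ \Gamma_j)$, and the second uses $(1-s_j^-/m_j,\ \Gamma_j)$. All the event curves are survival functions with Lipschitz constant $O_B(\delta^{-2})$. The averages of $(R,f)$ differ by $Vs/m=0$, while the targets differ by $E[1_{\mathcal E_B}e/m]$. By Lemma 1, for all large $L$ and all $n$,
$$\mathcal R_{n,L}\ge\frac{E[1_{\mathcal E_B}e(W)]}{2\{1+O_B(\delta)\}}.$$
Let $\delta\to0$ and then $B\to\infty$. ∎

**Proof of Theorem 4.** Put $\kappa=\varepsilon_G\varepsilon_S$ and $\delta=t\min\{1,(n\kappa^2)^{-1/3}\}$.

*Upper bounds.* With the tangent coefficients,
$$\Gamma(\alpha+\beta h)=\frac\pi{\pi_*}e^{-zK}(1+zK)=\frac\pi{\pi_*}\{1+O(\varepsilon_G^2)\}.$$
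Since $|S-S_*|\le\tau\varepsilon_S$, equation (6) gives
$$E\chi_I-\frac1{|I|}\int_I\theta_P=\frac1{|I|}\int_IE\left[\left(\frac\pi{\pi_*}-1\right)(S-S_*)\right]+O(\varepsilon_G^2)=O(\varepsilon_\pi\varepsilon_S+\varepsilon_G^2).\tag{8}$$
The censoring density is bounded, so $E\chi_I^2\lesssim1/|I|$. Thus $\hat\mu$ has risk $\lesssim n^{-1/2}+\varepsilon_\pi\varepsilon_S+\varepsilon_G^2$.

By (2), the bias of the one-step estimator is
$$b(u)=E\left[S_*(u)\int_0^u\frac S{S_*}\left(\frac\Gamma{\Gamma_*}-1\right)(\lambda_*-\lambda)\right].$$
This function vanishes at zero and has Lipschitz constant $\lesssim\varepsilon_\pi\varepsilon_S+\kappa$. The bias of $\hat\theta(t)$ in (5) is $b(t)-\delta^{-1}\int_{t-\delta}^tb$ plus the error in (8). Its risk is therefore
$$\lesssim\varepsilon_\pi\varepsilon_S+\varepsilon_G^2+\kappa\delta+(n\delta)^{-1/2}\lesssim n^{-1/2}+\varepsilon_\pi\varepsilon_S+\varepsilon_G^2+(\kappa/n)^{1/3}.$$
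These are the claimed bounds when $\varepsilon_G\le\varepsilon_S$. When $\varepsilon_S<\varepsilon_G$, the one-step estimator and its integral attain them.

In the two-candidate submodel with $\varepsilon_G>0$, use (3) with the candidates $\Gamma_*e^{\mp\varepsilon_GK}$. Then $\beta=\sinh(\varepsilon_GK)/(\varepsilon_Gk\Gamma_*)$, so $\alpha$ and $\beta$ are bounded uniformly in $\varepsilon_G$. Moreover $\Gamma(\alpha+\beta h)=\pi/\pi_*$ exactly, so the term $\varepsilon_G^2$ disappears.

*Lower bounds.* It suffices to obtain each term separately. We use Lemma 1, together with the fact that a chi-squared divergence of at most $1/(4n)$ keeps the total variation distance between $n$-fold products below $1/2$. Steps 1–3 stay inside the two-candidate submodel.

*Step 1: the term $n^{-1/2}$.* Take $\pi=\pi_*$ and $z=\varepsilon_G$. Compare the event hazards $\lambda_*$ and $\lambda_*+cn^{-1/2}$. The likelihood ratio for one observation is uniformly $1+O(cn^{-1/2})$, so the chi-squared divergence is $\lesssim c^2/n$. Both targets change by $\gtrsim cn^{-1/2}$.

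The next two steps share a construction. Take admissible curves $\Gamma_\pm$ with hazards $h_\pm$, and a Lipschitz function $g(u)$ with $g(0)=0$ and $|g'|\le c\varepsilon_S$. Mix the pairs $(S_*\pm g/\Gamma_\pm,\ \Gamma_\pm)$ with equal weights. Their event hazards differ from $\lambda_*$ by $O(c\varepsilon_S)$, so for small $c$ they are positive and satisfy (D2). Relative to $g=0$, the average of $R$ is unchanged, and the average of $f$ and the curve $\bar\theta$ change, respectively, by
$$\frac g2(h_+-h_-)\qquad\text{and}\qquad\frac g2E\left(\frac1{\Gamma_+}-\frac1{\Gamma_-}\right).\tag{9}$$

*Step 2: the term $\varepsilon_\pi\varepsilon_S$.* Take $\Gamma_\pm=(1\pm\varepsilon_\pi)\Gamma_*e^{-\varepsilon_GK}$ and $g(u)=c\varepsilon_Su$. Since $h_+=h_-$, the observed law is unchanged. By (9), $\bar\theta(u)$ decreases by at least $c\varepsilon_\pi\varepsilon_Su$. This gives the bound for both targets.

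*Step 3: the term $(\kappa/n)^{1/3}$.* We may assume $n\kappa^2\ge1$, since otherwise this term is at most $n^{-1/2}$. Take $\Gamma_\pm=\Gamma_*e^{\mp\varepsilon_GK}$ and $g(u)=c\varepsilon_S(\delta-|u-t|)_+$.

By (9), the censoring density changes by $\varepsilon_Gkg$, and the event density changes by its negative. Both densities are bounded below when $g=0$. Hence the chi-squared divergence is $\lesssim c^2\kappa^2\delta^3\lesssim c^2/n$. Meanwhile $\bar\theta(t)$ increases by
$$g(t)\,E\left[\frac{\sinh\{\varepsilon_GK(t)\}}{\Gamma_*(t)}\right]\gtrsim c\kappa\delta\asymp c(\kappa/n)^{1/3}.$$

*Step 4: the term $\varepsilon_G\min(\varepsilon_G,\varepsilon_S)$.* Write $\varepsilon=\varepsilon_G>0$. For $x\in[\varepsilon/2,\varepsilon]$, define
$$F_\pm(y)=e^{\pm xy}\left\{\cosh(\varepsilon y)\mp\frac\varepsilon x\sinh(\varepsilon y)\right\}.$$
Mix the pairs $(S_*F_\pm(K),\ \Gamma_*e^{\mp xK})$ with equal weights. The averages of $R$ and $f$ are
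$$S_*\Gamma_*\cosh(\varepsilon K)\qquad\text{and}\qquad S_*\Gamma_*\{h_*\cosh(\varepsilon K)-\varepsilon k\sinh(\varepsilon K)\}.$$
Neither depends on $x$, so neither does the observed law. We also have
$$F_\pm(0)=1,\qquad F_\pm'(y)=\mp\frac{\varepsilon^2-x^2}x\,e^{\pm xy}\cosh(\varepsilon y).$$

Compare $x=\varepsilon$, for which $F_\pm\equiv1$, with $x=\varepsilon-c\min(\varepsilon,\varepsilon_S)$. In the second case $|F_\pm'|\lesssim c\varepsilon_S$ on $[0,M\tau]$, so the pairs are admissible for small $c$. Furthermore,
$$\tfrac12(F_++F_-)'(y)=-\frac{\varepsilon^2-x^2}x\sinh(xy)\cosh(\varepsilon y)\le-(\varepsilon^2-x^2)\,y.$$
Thus $\bar\theta(u)$ decreases by at least
$$\tfrac12(\varepsilon^2-x^2)\,E[S_*(u)K(u)^2]\gtrsim c\,\varepsilon\min(\varepsilon,\varepsilon_S)\,u^2.$$
This gives the last term for both targets.

Finally, we verify the remark at the end of Section 5. If only $|h-h_*|\le\varepsilon_G$ is assumed, apply (9) with $\pi=\pi_*$, $h_\pm=h_*\pm\varepsilon_G1(u\le t/2)$ and $g(u)=c\varepsilon_S(u-t/2)_+$. The observed law is unchanged, and both targets change by $\gtrsim c\,\varepsilon_G\varepsilon_S$. ∎
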